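# THE EXISTENCE OF MOMENTS AND A LOCAL LIMIT THEOREM FOR SYSTEMS OF LINEAR ALGEBRAIC EQUATIONS WITH INDEPENDENT CONTINUOUS RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of moments is studied for the solutions of systems of linear algebraic equations (SLAE) with independent real random coefficients. Let the coefficients and right-hand sides of $n$ equations in $m$ unknowns have a common continuous distribution function $F$, and let $n-m\ge0$ be fixed. The components of the least squares solution have a finite moment of order $p>0$ for all large $n$ if and only if $p<n-m+1$, $F$ has a finite moment of order $p$, and $F$ satisfies a Hölder condition with some positive exponent. No density is required. For large square systems with uniformly Hölder distribution functions and bounded second moments, the Rudelson–Vershynin estimate of the least singular value is proved without its additive term. If, in addition, the coefficients and right-hand sides are standardized and have uniformly integrable squares, the arctangent law holds for densities, with a relative error that tends to zero uniformly on the whole line.

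## 1. INTRODUCTION

Systems $Ax=b$ with random coefficients appear in regression analysis, in econometrics and in the study of round-off errors. Before the bias or the risk of a solution can be discussed, one has to know which of its moments are finite. Three unsolved problems of this theory are listed in [Girko, Babanin (1993)]. The second of them, to find the conditions under which the components $x_k$ have moments, is the subject of this paper.

The answer is classical for standard normal coefficients. With $n$ equations and $m\le n$ unknowns, $x_k$ is a multiple of a Student variable with $n-m+1$ degrees of freedom. The related estimates of the least singular value $\sigma_{\min}(A)$ are known for normal coefficients and under boundedness assumptions on densities [Sankar, Spielman, Teng (2006), Tikhomirov (2020a), Sarkar, Khare, Srivastava (2026)]. When $n$ exceeds a large multiple of $m$, a polynomial small-ball condition on the rows is enough for negative moments of $\sigma_{\min}(A)$, and such a condition is also necessary [Mourtada (2022)].

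For square systems without densities the main tool is the inequality

$$P\{\sigma_{\min}(A)\le\varepsilon n^{-1/2}\}\le C\varepsilon+2e^{-cn}.\tag{1}$$

It was proved for identically distributed subgaussian entries in [Rudelson, Vershynin (2008)], and for independent uniformly nondegenerate entries with bounded second moments in [Livshyts, Tikhomirov, Vershynin (2021)]. The sharp constant in the first case is found in [Sah, Sahasrabudhe, Sawhney (2025)]. The limit distribution of $x_k$ is given by the arctangent law [Girko (1980)]: it is the Cauchy law when all coefficients are independent and standardized and have bounded moments of order $4+\delta$. Neither result implies that any moment is finite, because neither controls what happens on an exponentially unlikely event. As far as we know, the following questions have remained open:

1) which continuous laws give finite moments, and whether singular laws have the same critical order as the normal law;

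2) for which laws the last term of (1) can be deleted;

3) whether the arctangent law holds for densities, far tails and moments when the coefficients have no densities.

For large systems with independent identically distributed coefficients we answer all three, assuming finite variance in 2), and a continuous law with mean zero and finite variance in 3). Each time the regularity required is a Hölder condition on the distribution function, with an arbitrarily small exponent. The sufficiency parts do not need identical distributions.

The main step is Lemma 2. For a product of $N$ Hölder laws, the maximum of the density of its projection on a direction is integrable over the sphere to a power *greater than $N$*. This is proved with the sum-product estimate of [Bourgain (2010)].

Several ideas come from earlier work. Choosing the coordinates of a direction one at a time follows [Tikhomirov (2020b)]. The iteration of a multiplicative average is in the spirit of [Bourgain, Glibichuk, Konyagin (2006)], and averaging a Fourier transform over directions is the method of [Falconer (1982)]. Lemma 3 is an inequality of Kac–Rice type. The treatment of low and intermediate frequencies in Section 4 adapts the proofs of (1).

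## 2. ASSERTIONS ON THE MOMENTS OF THE SOLUTIONS OF SLAE WITH RANDOM COEFFICIENTS

**Definition.** Let $0<s\le1$ and $H\ge1$. A real random variable $\xi$, or its law, is called *$(s,H)$-regular* if

$$P\{y\le\xi\le y+r\}\le Hr^s\qquad\text{for all }y\in\mathbb R,\ r>0.$$

This is the Hölder condition for the distribution function. It is preserved by a change of sign and by adding any independent variable.

### 2.1. The formulation of the problem

Let $A$ be an $n\times m$ matrix, $m\le n$, with columns $a_1,\dots,a_m$. Its entries are independent and have continuous distribution functions. A vector with such coordinates lies in a given hyperplane with probability zero, so $A$ has full rank almost surely. Put

$$x=(A'A)^{-1}A'b,\qquad d=n-m+1.$$

For $m=n$ this is the solution of $Ax=b$. Write the projection of $a_k$ on the orthogonal complement of the other columns as $D_kz_k$, where $D_k>0$ and $|z_k|=1$. Then

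$$x_k=\frac{\langle z_k,b\rangle}{D_k},\qquad m^{-1/2}\min_kD_k\le\sigma_{\min}(A)\le\min_kD_k.\tag{2}$$

**Theorem 1.** *Let all entries of $A$ and $b$ be independent and have the same continuous distribution function $F$. Fix $d\ge1$ and $p>0$, and let $n=m+d-1$. The following assertions are equivalent:*

(a) *$E|x_1|^p<\infty$ for some $m\ge2$;*

(b) *$E|x_1|^p<\infty$ for all sufficiently large $m$;*

(c) *$p<d$, $\int|y|^p\,dF(y)<\infty$, and $F$ satisfies a Hölder condition with some positive exponent.*

The proof is given at the end of Section 3.

### 2.2. Some remarks

If $F$ has an atom, two columns coincide with positive probability. So the continuity of $F$ is exactly the condition under which $x$ is defined almost surely for $m\ge2$.

The letters $c,C$ denote positive constants that depend only on $s$, $H$ and, where it occurs, a moment exponent $\beta$. We write $\mu$ for the uniform probability measure on the sphere $S^{N-1}$, and $\omega_N$ for the volume of the unit ball. An inscribed cube gives $\omega_N\ge2^NN^{-N/2}$.

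The radial projection of the surface of $[-1,1]^N$ on the sphere does not increase area. Hence, for every even Borel function $\Phi\ge0$,

$$\int\Phi\,d\mu\le N^{N/2}\max_iE\,\Phi(u/|u|),\tag{3}$$

where $u$ is uniform on the face $\{u_i=1\}$ of the cube.

Throughout, $\varphi(v)=\prod_j\varphi_j(v_j)$ is the characteristic function of a vector in $\mathbb R^N$ with independent $(s,H)$-regular coordinates $\xi_j$. Put

$$\Lambda_j(v)=\int_{\mathbb R}|t|^j|\varphi(tv)|\,dt,\qquad\Lambda=\Lambda_0 .$$

The function $\Lambda_j$ is even and homogeneous of degree $-j-1$. If $\Lambda(v)<\infty$, then $\langle v,\xi\rangle$ has a density bounded by $\Lambda(v)$.

Let $Z_j=|\xi_j-\tilde\xi_j|$, where $\tilde\xi_j$ is an independent copy of $\xi_j$. This variable is $(s,2H)$-regular, so

$$\int_{-1}^1|\varphi_j(ty)|^2dy\le e\int_{\mathbb R}|\varphi_j(ty)|^2e^{-y^2}dy=e\sqrt\pi\,Ee^{-t^2Z_j^2/4}\le C|t|^{-s}.$$

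For $u$ uniform on a face of the cube it follows that

$$E|\varphi(tu)|\le(C|t|^{-s/2})^{N-1}.\tag{4}$$

### 2.3. The sum-product estimate

We use Theorem 7 of [Bourgain (2010)], see also Proposition 3.1 of [Bourgain, Dyatlov (2017)], in the following slightly weakened form.

**Theorem B.** *For every $\kappa>0$ there are an integer $l\ge1$ and numbers $\tau\in(0,1)$ and $T_0$ with the following property. Let $|t|\ge T_0$, and let $\rho$ be a probability measure on $[1/2,1]$ such that $\rho([y-r,y+r])\le r^\kappa$ for all $y$ and all $0<r\le|t|^{-\tau}$. Then*

$$\Big|\int e^{ity_1\cdots y_l}\rho(dy_1)\cdots\rho(dy_l)\Big|\le|t|^{-\tau}.$$

## 3. THEOREMS FOR THE SOLUTIONS OF SLAE OF A FIXED ORDER

In this section the entries need not be centered or identically distributed. In particular, a deterministic matrix observed with independent errors is covered.

**Theorem 2.** *Let the entries of $A$ be independent and $(s,H)$-regular.*

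(a) *There is $n_0(s)$ such that for $m=n\ge n_0(s)$ the variable $\det A$ has a density on $\mathbb R$, and for every fixed $b\ne0$ the vector $A^{-1}b$ has a density on $\mathbb R^n$.*

(b) *Suppose also that $E|a_{ij}|^\beta\le H$, where $0<\beta\le1$. There is $c_0=c_0(s,\beta)\in(0,1)$ such that for $n\ge1/c_0$, $m\le n$ and $d_*=\min(d,\lfloor c_0n\rfloor)$,*

$$P\{\sigma_{\min}(A)\le\varepsilon\}\le C_n\varepsilon^{d_*}\qquad\text{for all }\varepsilon>0,\tag{5}$$

*where $C_n$ depends only on $n,s,H,\beta$. Consequently $E|x|^p<\infty$ whenever $0<p<d_*$, $b$ is independent of $A$, and $E|b|^p<\infty$.*

The proof consists of four lemmas.

**Lemma 1.** *There are $\epsilon=\epsilon(s)\in(0,1)$ and $L_0=L_0(s,H)>1$ with the following property. Let $Y$ and $\xi$ be independent and $(s,H)$-regular, and let $Y$ have a density $f$ with $L=\|f\|_2^2\in[L_0,\infty)$. If $f_u$ is the density of $Y+u\xi$, then*

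$$\operatorname{Leb}\{u\in\mathbb R:\ \|f_u\|_2^2>L^{1-\epsilon}\}\le L^{-1-\epsilon}.$$

*Proof.* Take $l,\tau$ from Theorem B with $\kappa=s/2$, and put $\epsilon=s^2\tau/(100l)$. Below, $L$ is sufficiently large in terms of $s$ and $H$.

Let $g(y)=\int f(z)f(z+y)\,dz$. This is an even density of an $(s,H)$-regular law, and

$$g(y)=\frac1{2\pi}\int|\hat f(t)|^2e^{ity}dt,\qquad0\le g\le g(0)=L,\qquad\|g\|_2^2\le L .$$

Also $\|f_u\|_2^2=Eg(uZ)$, where $Z=|\xi-\tilde\xi|$.

Suppose that the assertion fails. Choose a subset $U$ of the set in question with measure exactly $L^{-1-\epsilon}$, and put $h(z)=\int_Ug(uz)\,du$. Then

$$Eh(Z)\ge L^{-2\epsilon},\qquad h(z)\le\min(1,1/z).$$

The events $Z>L^{3\epsilon}$ and $Z\le L^{-3\epsilon/s}$ together contribute at most $(1+2H)L^{-3\epsilon}$ to $Eh(Z)$. The remaining range is covered by $O(\log L)$ intervals $J=(R/2,R]$ with $L^{-3\epsilon/s}\le R\le L^{3\epsilon}$. For one of them

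$$P\{Z\in J\}\ge E[h(Z);Z\in J]\ge L^{-3\epsilon}.$$

Let $\rho$ be the law of $Z/R$ given $Z\in J$. Then

$$\int h(Rz)\rho(dz)\ge L^{-3\epsilon},\qquad\rho([y-r,y+r])\le4HL^{6\epsilon}r^s .$$

Define a bounded operator on $L^2(\mathbb R)$ by $(S\phi)(y)=\int\phi(zy)\rho(dz)$. By the Cauchy–Schwarz inequality,

$$L^{-3\epsilon}\le\int_U(Sg)(Ru)\,du\le L^{-(1+\epsilon)/2}R^{-1/2}\|Sg\|_2 .$$

Thus $\|Sg\|_2^2\ge L^{1-8\epsilon/s}$. Dilations commute with each other and with their adjoints, so $S$ is normal. Hence $\|S^jg\|_2^2\le\|S^{j-1}g\|_2\|S^{j+1}g\|_2$, and

$$\|S^lg\|_2^2\ge\frac{\|Sg\|_2^{2l}}{\|g\|_2^{2l-2}}\ge L^{1-8l\epsilon/s}=L^{1-0.08s\tau}.\tag{6}$$

We now bound the same norm from above. We have $S^lg(y)=Eg(\lambda y)$, where $\lambda\in[2^{-l},1]$ is a product of $l$ independent variables with law $\rho$. Therefore

$$0\le S^lg\le L,\qquad\int S^lg\le2^l,\qquad\int_{|y|\le L^{-1/4}}S^lg\le2^{l+1}HL^{-s/4}.$$

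Since $6\epsilon<s\tau/8$, we have $\rho([y-r,y+r])\le r^{s/2}$ for $r\le L^{-\tau/4}$. Theorem B gives $|Ee^{it\lambda}|\le L^{-\tau/4}$ for all $|t|\ge L^{1/4}$. For $|y|\ge L^{-1/4}$, splitting the Fourier integral at $|t|=L^{1/2}$ yields

$$S^lg(y)=\frac1{2\pi}\int|\hat f(t)|^2\,Ee^{ity\lambda}\,dt\le L^{1/2}+L^{1-\tau/4}.$$

Consequently

$$\|S^lg\|_2^2\le2^{l+1}HL^{1-s/4}+2^l(L^{1/2}+L^{1-\tau/4})\le CL^{1-s\tau/4}.$$

This contradicts (6). ∎

**Lemma 2.** *There are $\gamma=\gamma(s)\in(0,1/2)$ and $n_0(s)$ such that for $N\ge n_0(s)$ and $q=(1+\gamma)N$,*

$$\|\Lambda\|_{L^q(\mu)}\le CN.$$

*Proof.* Take $\epsilon$ from Lemma 1, and put $\gamma=\epsilon/12$ and $\theta=s\gamma/32$. Let $u_1=1$, and let $u_2,\dots,u_N$ be independent and uniform on $[-1,1]$. Since $\Lambda(u/|u|)\le\sqrt N\Lambda(u)$, by (3) it is enough to prove $\|\Lambda(u)\|_q\le C$. Here and below the norms refer to the law of $u$.

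*Step 1.* For $T\ge1$ put

$$\ell_j=\frac1{2\pi}\int e^{-t^2/T^2}\prod_{i\le j}|\varphi_i(tu_i)|^2\,dt .$$

This is the squared $L^2$-norm of the density of $G/T+\sum_{i\le j}u_i\xi_i$ for fixed $u$, where $G$ is an independent standard normal variable. That sum is $(s,H)$-regular because it contains $\xi_1$. Also $T\ge\ell_1\ge\ell_2\ge\cdots$.

Call step $j$ successful if $\ell_{j+1}\le\ell_j^{1-\epsilon}$. Fix $k_0=k_0(s)$ with $(1-\epsilon)^{k_0}<\theta$, and let $L\ge\max(L_0,T^\theta)$. If $\ell_K\ge L$, fewer than $k_0$ of the first $K-1$ steps are successful. By Lemma 1, a step with $\ell_j\ge L$ is unsuccessful with conditional probability at most $L^{-1-\epsilon}$. A union bound over the unsuccessful steps gives

$$P\{\ell_K\ge L\}\le2^KL^{-(1+\epsilon)(K-k_0)}.$$

For $K$ large in terms of $s$ we have $(1+\epsilon)(K-k_0)\ge(1+\epsilon/2)K+1$. Integrating the tail, we get

$$\|\ell_K\|_{(1+\epsilon/2)K}\le CT^\theta.\tag{7}$$

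*Step 2.* Put $a=(1+2\gamma)N/2$, $N_2=\lceil a\rceil+1$ and $N_1=N-N_2$. Since $(1+\epsilon/2)(1-2\gamma)>1+2\gamma$, we have $(1+\epsilon/2)N_1\ge a$ for $N$ large in terms of $s$. Let $\ell'$ and $\ell''$ be the integrals of Step 1 formed from the first $N_1$ and the last $N_2$ coordinates. They are independent, and $\|\ell'\|_a\le CT^\theta$ by (7).

Let $r$ be the largest $|u_j|$ in the second group. A change of variable gives $\ell''(u)\le r^{-1}\ell''(u/r)$. Given $r$ and the index and sign of the largest coordinate, the other ratios $u_j/r$ of this group are independent and uniform on $[-1,1]$. So (7) applies conditionally to $\ell''(u/r)$. Since $Er^{-a}=N_2/(N_2-a)\le N_2$, we obtain $\|\ell''\|_a\le CT^\theta$.

Put $I_T=\int_{-T}^T|\varphi(tu)|\,dt$. The Cauchy–Schwarz inequality gives $I_T\le2\pi e\sqrt{\ell'\ell''}$. Hence

$$\|I_T\|_{2a}\le CT^\theta.\tag{8}$$

*Step 3.* Let $\Delta_T=I_{2T}-I_T$. For $N\ge2+4/s$, (4) and (8) give

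$$E\Delta_T\le C^NT^{-sN/4},\qquad E\Delta_T^{2a}\le C^NT^{2\theta N}.$$

Write $q=\chi+(1-\chi)2a$, so that $\chi=\gamma N/(2a-1)\in[\gamma/2,1]$. By Hölder's inequality,

$$E\Delta_T^q\le(E\Delta_T)^\chi(E\Delta_T^{2a})^{1-\chi}\le C^NT^{-s\gamma N/8+2\theta N}=C^NT^{-s\gamma N/16}.$$

Thus $\|\Delta_T\|_q\le CT^{-s\gamma/32}$. Sum over $T=1,2,4,\dots$ and use $I_1\le2$. ∎

**Lemma 3.** *Let $N\ge n_0(s)$ and $0\le d<N$. Let $M$ be an $(N-d)\times N$ matrix with independent $(s,H)$-regular entries.*

(i) *If $d=0$ and $b\ne0$, then $M^{-1}b$ has a density.*

(ii) *If $d\ge1$ and, given $M$, the vector $w$ is uniform on the unit sphere of $\ker M$, then the law of $w$ is absolutely continuous with respect to $\mu$.*

(iii) *If, in addition to the conditions of* (ii), *the absolute moments of order $\beta\in(0,1]$ of the entries are at most $H$, then for every Borel $\Phi\ge0$,*

$$E\Phi(w)\le(CN)^{2N}\|\Phi\|_{L^{q_0}(\mu)},\qquad q_0=(1+1/\beta)(1+1/\gamma).$$

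*Proof.* Let $\Pi(v)$ be the product of the functions $\Lambda(v)$ belonging to the rows of $M$. By Lemma 2 and Hölder's inequality, $\|\Pi\|_{L^{1+\gamma}(\mu)}\le(CN)^N$. As $\Pi$ is homogeneous of degree $d-N$, it is locally integrable away from the origin.

Let $\psi\ge0$ be continuous with compact support in $\mathbb R^N\setminus\{0\}$. The matrix $M$ has full rank almost surely, and then

$$\lim_{\delta\to0}(2\delta)^{d-N}\int\psi(v)\mathbf 1\{\|Mv-b\|_\infty\le\delta\}\,dv=(\det MM')^{-1/2}\int_{\{Mv=b\}}\psi .$$

The last integral is taken with respect to $d$-dimensional Lebesgue measure, and equals $\psi(M^{-1}b)$ when $d=0$. By Hadamard's inequality, $(\det MM')^{1/2}\le W$, where $W$ is the product of the lengths of the rows. Independence of the rows and Fatou's lemma give

$$E\Big[W^{-1}\int_{\{Mv=b\}}\psi\Big]\le\int\psi\,\Pi\,dv.\tag{9}$$

This is an inequality between locally finite measures on $\mathbb R^N\setminus\{0\}$, so it extends to all Borel $\psi\ge0$ on that set. Since $0<W<\infty$, assertion (i) follows.

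Now let $d\ge1$, $b=0$ and $\psi(v)=\Phi(v/|v|)\mathbf 1\{1\le|v|\le2\}$. The radial integrals on the two sides of (9) coincide. The ratio of the areas of $S^{N-1}$ and $S^{d-1}$ is at most $CN^{N/2}$. Hence

$$E[W^{-1}\Phi(w)]\le CN^{N/2}\int\Phi\,\Pi\,d\mu\le(CN)^{2N}\|\Phi\|_{L^{1+1/\gamma}(\mu)},$$

which proves (ii). Under the conditions of (iii), $EW^\beta\le(NH)^N$, and it remains to use

$$E\Phi(w)\le\big(E[W^{-1}\Phi(w)^{1+1/\beta}]\big)^{\beta/(1+\beta)}(EW^\beta)^{1/(1+\beta)}.\qquad∎$$

**Lemma 4.** *There is $c_0=c_0(s,\beta)\in(0,1)$ such that, under the conditions of Lemma 3* (iii), *for $N\ge1/c_0$ and every $\varphi$ as in Section 2.2,*

$$E\Lambda_j(w)^2\le(CN)^{4N}\qquad\text{for all integers }0\le j\le c_0N.$$

*Proof.* Choose $c_0$ so that $N\ge1/c_0$ implies $N\ge n_0(s)$ and $c_0N+2\le s(N-1)/(4q_0)$. Let $u$ be uniform on a face of the cube. By Minkowski's inequality, the bound $|\varphi|\le1$ and (4),

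$$\|\Lambda_j(u)\|_{2q_0}\le\int|t|^j\min\{1,C/|t|\}^{s(N-1)/(4q_0)}dt\le4C^{j+1}.$$

Also $\Lambda_j(u/|u|)\le N^{(j+1)/2}\Lambda_j(u)$. Apply (3), and then Lemma 3 (iii) with $\Phi=\Lambda_j^2$. ∎

**Proof of Theorem 2.** Put $N=n$. Let the rows of $M$ be the columns of $A$ other than $a_k$, and let $\varphi$ be the characteristic function of $a_k$.

(a) The assertion on $A^{-1}b$ is Lemma 3 (i). Further, $\det A=\pm(\det MM')^{1/2}\langle w,a_k\rangle$, with a sign determined by $M$ and $w$. By Lemmas 2 and 3 (ii), $\Lambda(w)<\infty$ almost surely. So $\det A$ has a conditional density, and hence a density.

(b) Suppose first that $d\le c_0n$. Given $M$, the projection of $a_k$ on the $d$-dimensional space $\ker M$ has a density bounded by

$$(2\pi)^{-d}\int_{\ker M}|\varphi|\le C_nE[\Lambda_{d-1}(w)\mid M].$$

Lemma 4 gives $P\{D_k\le\varepsilon\}\le C_n\varepsilon^d$. If $d>c_0n$, append independent columns with entries uniform on $[0,1]$ until $d=\lfloor c_0n\rfloor$. This can only decrease $D_k$. Now (5) follows from (2), and the last assertion follows from $|x|\le|b|/\sigma_{\min}(A)$. ∎

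**Proof of Theorem 1.** Theorem 2 (b) with $\beta=\min(p,1)$ shows that (c) implies (b). Clearly (b) implies (a).

Assume (a), and put $Q(r)=\sup_y(F(y+r)-F(y))$. Choose $r_0>0$ with $Q(2r_0\sqrt n)\le1/2$. Every unit vector $z$ has a coordinate of modulus at least $n^{-1/2}$, so $P\{|\langle z,b\rangle|\le r_0\}\le1/2$. By (2) and the independence of $A$ and $b$, we obtain $ED_1^{-p}<\infty$.

Since $D_1\le|a_1-a_2|$, placing all entries of these two columns in one interval of length $r$ gives

$$Q(r)^{2n}\le P\{D_1\le r\sqrt n\}.\tag{10}$$

The right side is at most $(r\sqrt n)^pED_1^{-p}$. Thus $F$ satisfies a Hölder condition.

Next condition on $a_3,\dots,a_m$. Their orthogonal complement has dimension $d+1$. For $0<\varepsilon<1$, partition its nonzero vectors into at most $K_d\varepsilon^{-d}$ cones of angular diameter at most $\varepsilon$. Choose $R$ with $P\{|a_1|\le R\}\ge1/2$. The columns $a_1,a_2$ are independent and identically distributed. By the Cauchy–Schwarz inequality, with probability at least $\varepsilon^d/(4K_d)$ both have length at most $R$ and their projections lie in the same cone. In that case $D_1\le R\varepsilon$. Hence $ED_1^{-d}=\infty$, and so $p<d$.

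Finally, by Fubini's theorem $E|\langle z,b\rangle|^p<\infty$ for some unit vector $z$. Take $j$ with $z_j\ne0$. A second application gives $E|z_jb_j+y|^p<\infty$ for some $y$, and so $E|b_j|^p<\infty$. ∎

## 4. LIMIT THEOREMS FOR THE SOLUTIONS OF SLAE WITH RANDOM COEFFICIENTS

From now on $m=n$, and the constants do not depend on $n$.

**Theorem 3.** *Let the entries of $A$ be independent and $(s,H)$-regular, with $Ea_{ij}^2\le H$. Then for $n\ge1/c_0(s,1)$,*

$$P\{\sigma_{\min}(A)\le\varepsilon n^{-1/2}\}\le C\varepsilon\qquad\text{for all }\varepsilon>0,\tag{11}$$

*where $C$ depends only on $s$ and $H$.*

In Lemmas 5–7, $X_1,\dots,X_N$ are vectors in $\mathbb R^N$ whose coordinates are all independent and satisfy the conditions of Theorem 3. The matrix $M$ has rows $X_1,\dots,X_{N-1}$, and $w$ is a unit vector of its kernel. Let $\varphi^{(i)}$ be the characteristic function of $X_i$, and put

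$$Q_i(v)=\sup_yP\{|\langle X_i,v\rangle-y|\le1\}.$$

We shall use Esseen's inequality

$$\sup_yP\{|Y-y|\le r\}\le Cr\int_0^{1/r}|Ee^{itY}|\,dt.$$

Let $Z_{ij}=|X_{ij}-\tilde X_{ij}|$, and define

$$\psi_{ij}(t)=E(1-\cos tZ_{ij})=2E\sin^2(tZ_{ij}/2),\qquad\Psi_i(v)=\Big(\sum_j\psi_{ij}(v_j)\Big)^{1/2}.$$

Choose $c_1=c_1(s,H)\in(0,1)$ so that $P\{Z_{ij}<c_1\}\le1/4$ and $P\{Z_{ij}>1/c_1\}\le1/4$. Then

$$|\varphi^{(i)}(v)|\le e^{-\Psi_i(v)^2/2},\qquad|\Psi_i(v)-\Psi_i(v')|\le\sqrt H\,|v-v'|,\qquad\psi_{ij}(t)\ge c_1^2t^2/8\ \ (|t|\le c_1).\tag{12}$$

The first inequality follows from $|Ee^{itX_{ij}}|^2=1-\psi_{ij}(t)$. The second is the triangle inequality in $L^2$, and the third follows from $1-\cos y\ge y^2/4$ for $|y|\le1$.

**Lemma 5.** *Let $B\subset\mathbb R^N$, and let $B^+$ be its open neighbourhood of radius one. Outside an event of probability at most*

$$e^{-N}+\frac{C^N}{\omega_N}\int_{B^+}\prod_{i<N}Q_i(v)\,dv,$$

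*no $v\in B$ satisfies $|Mv|\le\sqrt N$.*

*Proof.* Put

$$V=\omega_N^{-1}\int_{B^+}\prod_{i<N}(1+\langle X_i,v\rangle^2)^{-1}dv,\qquad W=\prod_{i<N}(1+|X_i|^2/N).$$

Suppose that $v_0\in B$ and $|Mv_0|\le\sqrt N$. Integrate only over the unit ball centered at $v_0$, and apply Jensen's inequality to the exponential and to the logarithm. This gives

$$V\ge\prod_{i<N}\big(1+\langle X_i,v_0\rangle^2+|X_i|^2/N\big)^{-1}\ge e^{-N}W^{-1}.$$

By Markov's inequality, $W\le e^N(1+H)^N$ outside an event of probability $e^{-N}$. Also $E(1+\langle X_i,v\rangle^2)^{-1}\le CQ_i(v)$. Markov's inequality for $V$ completes the proof. ∎

Given $R\ge2$, call a unit vector *compressible* if, after some $\lfloor sN/4\rfloor$ of its coordinates are deleted, the rest have Euclidean norm at most $1/R$. Every other unit vector $v$ satisfies

$$\sum_jv_j^2\,\mathbf 1\{|v_j|\le2/\sqrt{sN}\}>R^{-2}.\tag{13}$$

**Lemma 6.** *One can fix $R=R(s,H)$ so that for $N\ge4$,*

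$$P\{|Mv|\le\sqrt N/R\ \text{ for some compressible }v\}\le2e^{-N}.$$

*Proof.* In this proof the constants do not depend on $R$. Let $B$ consist of the vectors $Rv$ with $v$ compressible. Then $B^+$ is covered by at most $2^N$ products of a ball of radius $R+1$ in dimension $\lfloor sN/4\rfloor$ and a ball of radius $2$ in the complementary dimension. So its volume is at most $C^NR^{sN/4}\omega_N$.

Let $v\in B^+$, so that $|v|\ge R/2$. If $\|v\|_\infty\ge\sqrt R$, the regularity of one coordinate gives $Q_i(v)\le CR^{-s/2}$. Otherwise (12) and Esseen's inequality with $r=\sqrt R/c_1$ give $Q_i(v)\le C\sqrt R/|v|\le CR^{-s/2}$. By Lemma 5 the probability is at most $e^{-N}+(CR^{-s/8})^N$. Take $R$ large. ∎

**Lemma 7.** *Let $\Theta=\int_{\mathbb R}(1+|t|)\,|\varphi^{(N)}(tw)|\,dt$. Then $E\Theta^2\le C$ for all $N\ge1/c_0(s,1)$.*

*Proof.* For $N$ in a bounded range this follows from Lemma 4. So let $N$ be large in terms of $s$ and $H$. A small $\eta\in(0,1)$ is chosen below, and until then the constants do not depend on it. Put

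$$t_0=c_1\sqrt{sN}/2,\qquad T_1=e^{\eta^2N/8}.$$

For an incompressible unit vector $z$, (12) and (13) give $\Psi_i(tz)\ge c_2t$ for $0\le t\le t_0$, where $c_2=c_2(s,H)>0$. Define

$$T(z)=\inf\{t\ge t_0:\ \min_{i\le N}\Psi_i(tz)\le\eta\sqrt N\}.$$

Then

$$\Psi_i(tz)\ge\min(c_2t,\eta\sqrt N)\qquad\text{for }0\le t<T(z),\ i\le N.\tag{14}$$

Fix $T\in[t_0,T_1]$. Let $B$ consist of the vectors $T(z)z$ with $z$ incompressible and $T\le T(z)\le2T$. For $v\in B^+$ and $0\le t<1$, (12) and (14) give

$$\Psi_i(tv)\ge\min(c_2tT,\eta\sqrt N)-\sqrt H .$$

By Esseen's inequality,

$$Q_i(v)\le C\big(T^{-1}+e^{-\eta^2N/4}\big)\le C/T.$$

We next estimate the volume of $B^+$. Every $v\in B^+$ has $|v|\le3T$, and $\Psi_i(v)\le2\eta\sqrt N$ for some $i$. Let $G_1,\dots,G_N$ be independent centered normal variables with variance $T^2/N\ge c$.

If $\psi_{ij}(G_j)\le8\eta^2$, then with conditional probability at least $1/2$ both $Z_{ij}\ge c_1$ and $1-\cos(G_jZ_{ij})\le32\eta^2$. For a fixed value $Z_{ij}\ge c_1$ the latter event has probability at most $C\eta$. Hence $P\{\psi_{ij}(G_j)\le8\eta^2\}\le C\eta$.

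The inequality $\Psi_i(G)\le2\eta\sqrt N$ requires $\psi_{ij}(G_j)\le8\eta^2$ for at least half of the indices $j$. So it has probability at most $2^N(C\eta)^{N/2}$. On $|v|\le3T$ the density of $G$ is at least $(2\pi T^2/N)^{-N/2}e^{-9N/2}$. Therefore

$$\operatorname{vol}B^+\le\omega_N(CT\sqrt\eta)^N.$$

By Lemma 5, $\ker M$ meets $B$ with probability at most $e^{-N}+T(C\sqrt\eta)^N$. As $T\le e^N$, we can fix $\eta$ so that this is at most $2e^{-N}$. Sum over $O(N)$ dyadic values of $T$ and use Lemma 6. Outside an event of probability $CNe^{-N}$, the vector $w$ is incompressible and $T(w)>T_1$.

Write $\Theta=\Theta_1+\Theta_2$, according to $|t|\le T_1$ and $|t|>T_1$. Outside the exceptional event, (12) and (14) give

$$\Theta_1\le C+3T_1^2e^{-\eta^2N/2}\le C.$$

In all cases $\Theta_1\le3T_1^2$. So $E\Theta_1^2\le C+CNe^{-N}T_1^4\le C$. Finally, Lemma 4 with $j=\lfloor c_0N\rfloor$ gives

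$$E\Theta_2^2\le4T_1^{2-2j}(CN)^{4N}\le C.\qquad∎$$

**Proof of Theorem 3.** By Theorem 2 (b) we may assume $n\ge R^2$. We may also assume $\varepsilon\le1$. Lemma 7, applied to the columns of $A$, gives $P\{D_k\le r\}\le Cr$ for all $r>0$.

Suppose that $|Av|\le\varepsilon n^{-1/2}$ for a unit vector $v$. If $v$ is incompressible, then by (13) at least $cn$ of its coordinates satisfy $|v_k|\ge1/(R\sqrt{2n})$. Since $|v_k|D_k\le|Av|$, at least $cn$ of the distances $D_k$ are at most $C\varepsilon$. By Markov's inequality this has probability at most $C\varepsilon$.

Let $v$ be compressible. By (2) applied to $A'$, some row lies within distance $\varepsilon$ of the span of the others. The matrix $M$ of those other rows satisfies $|Mv|\le1\le\sqrt n/R$, so the event $\mathcal E$ of Lemma 6 occurs. This event depends only on $M$. For a given row, the two events together have probability at most

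$$2\varepsilon E[\Theta\mathbf 1_{\mathcal E}]\le C\varepsilon e^{-n/2},$$

by Lemma 7 applied to the rows. Summing over the rows proves (11). ∎

**Theorem 4 (local arctangent law).** *For each $n$ let all entries of the $n\times n$ matrix $A$ and of $b$ be independent and $(s,H)$-regular, with mean $0$ and variance $1$. Let $s$ and $H$ be fixed, and let the family of the squares of all entries be uniformly integrable. Then for all large $n$ the component $x_k$, where $k=k(n)$ is arbitrary, has a continuous density $p_n$, and*

$$\lim_{n\to\infty}\ \sup_{z\in\mathbb R}\big|\pi(1+z^2)p_n(z)-1\big|=0.\tag{15}$$

*Proof.* Let the rows of $M$ be the columns of $A$ other than $a_k$. Then $x_k=Y_2/Y_1$, where $Y_1=\langle w,a_k\rangle$ and $Y_2=\langle w,b\rangle$ are independent given $w$.

We first show that $\|w\|_\infty\to0$ in probability. Two known facts are needed.

The first is the Marchenko–Pastur law, which holds under uniform integrability of the squares [Bai, Silverstein (2010), Theorem 3.10]. It implies that for fixed $\eta\in(0,1)$, with probability tending to one, $MM'$ has at least $\eta n/2$ eigenvalues in $[0,\eta^2n]$.

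The second is Corollary 1.4 of [Rudelson, Vershynin (2015)]. If $\xi$ has independent coordinates with $\sup_yP\{|\xi_i-y|\le t\}\le\alpha$, and $P_0$ is an orthogonal projection of rank $r$, then $P\{|P_0\xi|\le t\sqrt r\}\le(C\alpha)^r$ with an absolute constant $C$. By regularity we can fix $t=t(s,H)>0$ so that this bound is at most $e^{-r}$.

Let $y_j$ be column $j$ of $M$, and let $M_j$ be $M$ without this column. Let $P_j$ be the spectral projection of $M_jM_j'$ for the interval $[0,\eta^2n]$. It is independent of $y_j$, and $M_jM_j'\le MM'$. By the two facts, with probability tending to one, $|P_jy_j|\ge t\sqrt{\eta n/2}$ for all $j$. The equation $Mw=0$ gives

$$|w_j|\,|P_jy_j|\le\|P_jM_j\|\le\eta\sqrt n .$$

Thus $\|w\|_\infty\le\sqrt{2\eta}/t$ with probability tending to one, and $\eta$ is arbitrary.

By Lindeberg's theorem, applied conditionally on $w$, the pair $(Y_1,Y_2)$ converges in law to two independent standard normal variables. So both $x_k$ and $1/x_k$ converge to the standard Cauchy law.

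Let $f$ be the conditional density of $Y_2$. By Fourier inversion, $f$ and its derivative are bounded by the variable $\Theta$ of Lemma 7 with $X_N=b$. The density of $x_k$ is $p_n(z)=E[|Y_1|f(zY_1)]$. Since $E[Y_1^2\mid w]=1$,

$$|p_n(z)-p_n(z')|\le E[Y_1^2\Theta]\,|z-z'|\le C|z-z'|.$$

The same holds for the density $\tilde p_n$ of $1/x_k$. The distribution functions converge uniformly and the densities have a common Lipschitz constant. Hence $p_n$ and $\tilde p_n$ both converge uniformly to $1/(\pi(1+z^2))$. This proves (15) for $|z|\le1$. For $|z|>1$ use the identity

$$(1+z^2)p_n(z)=(1+z^{-2})\tilde p_n(1/z).\qquad∎$$

**Corollary 1.** *If the conditions of Theorem 4 hold, then*

$$P\{|x_k|>t\}=(1+o(1))\frac2\pi\arctan\frac1t\quad\text{uniformly in }t>0,$$

$$\lim_{n\to\infty}E|x_k|^p=\frac1{\cos(\pi p/2)}\quad\text{for }-1<p<1,$$

*and $E|x_k|=\infty$ for all large $n$.*

*Proof.* Integrate (15). ∎

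**Corollary 2.** *Let the coefficients be independent with a common distribution function $F$ of finite variance. Inequality* (11) *holds with some constant for all large $n$ if and only if $F$ satisfies a Hölder condition. If $F$ is continuous, with mean $0$ and variance $1$, the same condition is necessary and sufficient for* (15).

*Proof.* Sufficiency is given by Theorems 3 and 4. If (11) holds, then $F$ is continuous, and the Hölder condition follows from (2) and (10). If (15) holds, then $E|x_1|^{1/2}<\infty$ for large $n$, and Theorem 1 applies. ∎

## 5. EXAMPLES

**Singular coefficients.** Let $0<s<1$ and $\xi=\sum_{j\ge1}\pm2^{-j/s}$, with independent fair signs. This law is singular and is $(s,H)$-regular for some $H$. For $s=\log2/\log3$ it is the centered Cantor law. In that case its characteristic function does not tend to zero, so no sum of independent copies of $\xi$ has a density. Nevertheless the solution of a large square system with such coefficients has a density on $\mathbb R^n$, and its components satisfy (15).

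**The system must be large.** For the same family of laws, $P\{|\xi-\tilde\xi|\le r\}\ge cr^s$ for $r\le1$. Since $D_1\le|a_1-a_2|$, the proof of Theorem 1 gives $E|x_1|^p=\infty$ whenever $m\ge2$ and $p\ge ns$. Thus the critical order $d$ cannot be attained when $n<d/s$. The restriction by a multiple of $n$ in Theorem 2 (b) is therefore necessary, and $c_0\le s$. We do not determine the best value of $c_0$.

**A density is not sufficient.** The distribution function $F(y)=1/\log(e/y)$, $0<y\le1$, is absolutely continuous and has bounded support, but it satisfies no Hölder condition. By Theorem 1, $E|x_1|^p=\infty$ for all $p>0$ and all $n\ge m\ge2$.

**Complex coefficients.** For square systems with standard complex normal coefficients, all moments of order $0<p<2$ are finite. Take instead a bounded complex law that gives mass at most $Hr^s$ to every disc of radius $r$ and gives positive mass to the real line. With positive probability all coefficients are real, and Theorem 1 gives $E|x_1|=\infty$ for every $n\ge2$. So the complex analogue of Theorem 1 is false. The obstruction is the subfield $\mathbb R\subset\mathbb C$, and Theorem B is the place where the proof uses that the real line has no such obstruction.
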